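# IRRELEVANT COVARIATES REMOVE HIDDEN CONFOUNDING IN CLUSTERED SPATIAL POINT PROCESSES: OPTIMAL RATES WITH EXCHANGEABLE SPECIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the locations of one species are regressed on the maps of many others, direct effects are confounded with shared, unobserved habitat. We show that the other species can remove this confounding without a model for the habitat. We consider a log-linear Cox process on a plot of area $n$, with $p$ bounded covariates that are exchangeable given the latent field and have some local random variation. Under moment bounds and a bound on the Euclidean norm of the coefficients, a weighted estimating equation estimates each coefficient with error of order $(1/n+1/p)^{1/2}$ in probability. No stationarity, mixing, smoothness, factor structure or sparsity is assumed. The rate is minimax, and no estimator restricted to the true covariates is uniformly consistent. If at most half of the coefficients are nonzero, we obtain confidence sets with finite-sample coverage and diameter of the same order. Exact variable selection is impossible uniformly over this class. It is achieved when the species are conditionally independent with short-range noise, each has many others with a similar niche, $\log p=o(n)$, and the effects are not too small.

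**Key words and phrases:** Cox process, exchangeability, minimax rate, spatial confounding, species interaction, variable selection, weighted estimating equations.

## 1. Introduction

A forest census records the positions of hundreds of species in a single plot, and ecologists would like to know which species affect one another. Two species may grow together because one shelters the other. They may also grow together because both favor a soil property that nobody measured. This ambiguity is a main reason why co-occurrence is not accepted as evidence of interaction (Blanchet, Cazelles and Gravel (2020)). A larger plot need not help, since it measures the same confounded association more precisely. This paper asks how much is gained from a larger number of species.

Regression for clustered point patterns is usually based on the Poisson score (Waagepetersen (2007)) or a weighted version of it (Guan and Shen (2010)). Thurman, Fu, Guan and Zhu (2015) penalized these estimating equations, proved an oracle property, and regressed one tree species on the intensities of 214 others. Choiruddin, Coeurjolly and Letué (2018, 2023) treated further penalties and a diverging number of covariates. This theory requires weak spatial dependence and a correctly specified intensity given the covariates, and a shared hidden habitat generally violates the second requirement. Multitype Gibbs models (Rajala, Murrell and Olhede (2018); Flint et al. (2022)) and semiparametric intensities (Lin et al. (2024)) adjust for measured variables. Unmeasured ones can be handled if they act identically on all types (Hessellund et al. (2022)) or, for Gaussian fields, under conditions on relative smoothness (Datta and Stein (2025)).

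Thurman et al. (2015) also saw their unweighted method select many irrelevant covariates, and conjectured that this compensates for unmodeled clustering. The use of many covariates to correct for a hidden one is familiar in genetics (Devlin and Roeder (1999); Price et al. (2006)). It underlies the deconfounder of Wang and Blei (2019), whose identification problems are described by D'Amour (2019). It also underlies spectral deconfounding (Ćevid, Bühlmann and Meinshausen (2020); Guo, Ćevid and Bühlmann (2022)) and related work on generalized linear models (Ouyang, Tan and Xu (2023)). The estimation guarantees that we know of in this literature concern independent sampling units, and rest on a factor model or on recovery of the confounder. Janzing and Schölkopf (2018) use a symmetry assumption instead, to measure the strength of confounding in a linear model.

Here we replace the factor model by exchangeability of the species. The habitat may be rough, may have long-range dependence, and may have more dimensions than there are species. For bounded covariates with local random variation, and under the moment and coefficient bounds of Section 2, we prove that the minimax error for a direct effect has order

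$$\varepsilon=\Big(\frac1n+\frac1p\Big)^{1/2}.$$

Species and units of area therefore enter the rate symmetrically, even when the species have no effect on the response. An oracle that discards the irrelevant covariates loses uniform consistency. To our knowledge, these results are new even when the sites are independent.

The main idea is to choose the weights of all $p$ estimating equations together, so that their Gram matrix has a small largest eigenvalue. A single hidden field can then bias only a few of the equations, and exchangeability makes it unlikely that a given equation is among them. Weights with a small spectral norm were used for low-rank matrices of outcomes by Wang et al. (2021) and by Armstrong, Weidner and Zeleneev (2022). We have only one outcome map and a nonlinear link, and we introduce a second spectral constraint to exclude spurious roots.

Section 2 sets out the model and Section 3 constructs the procedures. Section 4 states the upper and lower bounds, Section 5 removes the log-linear form for presence covariates, and Section 6 concludes. All proofs are in the supplementary materials that follow.

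## 2. Model

Let $D\subset\mathbb R^d$ be a union of $n$ disjoint cells $Q_1,\dots,Q_n$ of unit volume. For functions on $D\times[0,1]$, write

$$\langle f,g\rangle=\frac1n\int_D\int_0^1 f(s,t)g(s,t)\,dt\,ds,\qquad \|f\|^2=\langle f,f\rangle .$$

A function on $D$ is regarded as constant in $t$. Let $I(\cdot)$ denote an indicator function and let $\log^-z=\max(0,-\log z)$. All random fields are jointly measurable.

### 2.1. Cox process with a hidden habitat

Let $x=(x_1,\dots,x_p)$ be observed random fields on $D$ with values in $[0,1]$. We think of $x_j$ as a summary of the point pattern $X_j$ of species $j$, such as presence in a cell or a truncated kernel intensity. Let $U$ be an unobserved positive random field. Given $(U,x)$, the focal species $Y$ is a Poisson process with intensity

$$\Lambda(s)=U(s)\exp\Big\{\sum_{j=1}^p\beta_jx_j(s)\Big\}.\tag{2.1}$$

The field $U$ contains the intercept, the environmental effects and the clustering of $Y$. It may be strongly dependent on every $x_j$. The coefficient $\beta_j$ is the direct effect of species $j$.

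### 2.2. Assumptions

Order the pairs $(i,j)$ by cell and, within a cell, by species. Let

$$\mathcal F_0\subset\mathcal F_{11}\subset\dots\subset\mathcal F_{1p}\subset\mathcal F_{21}\subset\dots\subset\mathcal F_{np}$$

be a filtration such that the restriction of $x_j$ to $Q_i$ is $\mathcal F_{ij}$-measurable. Write $\mathcal F_{ij}^-$ for the predecessor of $\mathcal F_{ij}$, and put $v_j(s)=\mathrm{Var}\{x_j(s)\mid\mathcal F_{ij}^-\}$ for $s\in Q_i$. The filtration need not be known or observed. Fix $M\ge1$.

- **(A.1)** The law of $(U,x_1,\dots,x_p)$ is unchanged when $x_1,\dots,x_p$ are permuted.
- **(A.2)** $\sum_j\beta_j^2\le M^2$, $E\|\Lambda\|^2\le M$ and $E\langle\log^-\Lambda,1\rangle\le M$.
- **(A.3)** For some such filtration, $E\log(1/\langle v_j,1\rangle)\le M$ for every $j$.

Assumption (A.1) replaces the usual assumption of no confounding. It holds if, given a habitat that includes $U$, the species are independent draws from a pool. Each draw can have its own niche, abundance and clustering mechanism. Joint species distribution models treat niches as random effects in a similar way (Ovaskainen et al. (2017)), but here the pool is unspecified. Assumption (A.3) says that a species map is not perfectly predictable cell by cell.

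### 2.3. Examples

Suppose that the $X_j$ are independent Poisson processes given their driving fields, which may be dependent. Let $x_j$ indicate presence in a cell, and put the driving fields in $\mathcal F_0$. If $\mu_{ij}$ is the conditional mean count in $Q_i$, then $v_j=e^{-\mu_{ij}}(1-e^{-\mu_{ij}})$ there, and

$$\log(1/v_j)\le\mu_{ij}+\log2+\log^-\mu_{ij}.$$

By Jensen's inequality, (A.3) holds for a suitable $M$ when the right side has bounded mean. This covers log-Gaussian Cox processes whose Gaussian fields have bounded means and variances, with arbitrary correlations. It also covers Thomas processes with fixed parameters, modulated by niche functions bounded away from zero and infinity.

The covariate species may also interact. Presence indicators satisfy (A.3) whenever the conditional probability of each, given all the others, is bounded away from zero and one.

## 3. Statistical Inference

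### 3.1. Estimating equations

For a weight function $r_j:D\to[-1,1]$ computed from $x$, consider

$$u_j(b)=\frac1n\sum_{y\in Y}r_j(y)\,e^{-bx_j(y)}.\tag{3.1}$$

Removing a candidate effect in this way is a device of Robins, Mark and Newey (1992) and Mullahy (1997). Put $V_j=\Lambda e^{-\beta_jx_j}$ and $\Delta=\beta_j-b$. Since $e^{\Delta z}=1+\Delta\int_0^1e^{\Delta t}I(z>t)\,dt$ for $z\in[0,1]$, the mean of (3.1) given $(U,x)$ is

$$\bar u_j(b)=\langle V_j,r_j\rangle+\Delta\,\langle V_je^{\Delta t},\,r_jI(x_j>t)\rangle.\tag{3.2}$$

We need the first inner product to be small and the second to be positive, although $V_j$ is unknown.

### 3.2. Regularized weights

For $g=(g_1,\dots,g_p)$, let $N(g)$ be the supremum of $\|\sum_ja_jg_j\|$ over unit vectors $a\in\mathbb R^p$. Then $N(g)^2$ is the largest eigenvalue of the Gram matrix, and

$$\sum_{l=1}^p\langle f,g_l\rangle^2\le N(g)^2\|f\|^2\quad\text{for all }f.\tag{3.3}$$

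Let $\tau^2=12(1+p/n)$, so that $\tau^2/p=12\varepsilon^2$. For functions $r_j:D\to[-1,1]$ and $c_j:D\times[0,1]\to[0,1]$, put

$$h_j(s,t)=r_j(s)I\{x_j(s)>t\}-c_j(s,t).$$

We choose $(r,c)$ to maximize

$$\sum_{j=1}^p\big\{\log\langle c_j,1\rangle-\|r_j\|^2-\|c_j\|^2\big\}\quad\text{subject to}\quad N(r)\le\tau,\quad N(h)\le\tau.\tag{3.4}$$

The first constraint controls the first term of (3.2). The second writes $r_jI(x_j>t)$ as a nonnegative function plus a remainder that is controlled in the same way. The quadratic terms make the solution unique. For pixel images, (3.4) is a finite-dimensional convex program. The estimate $\hat\beta_j$ is the smallest minimizer of $|u_j(b)|$ over $[-M,M]$.

### 3.3. Confidence sets and variable selection

Fix $j$, and attach independent uniform marks $\nu_y\in[0,1]$ to the events. For $b\in[-M,M]$, define a thinned pattern and its scores by

$$Y(b)=\{y\in Y:\nu_y\le e^{-M-bx_j(y)}\},\qquad T_l(b)=\frac1n\sum_{y\in Y(b)}r_l(y).$$

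Let $k<p$ be an upper bound on the number of $l\ne j$ with $\beta_l\neq0$. For $\alpha\in(0,1)$, set

$$\mathcal C_j=\Big\{b\in[-M,M]:\ \#\{l\le p:|T_l(b)|\ge|T_j(b)|\}>\alpha(p-k)\Big\}.\tag{3.5}$$

A value $b$ is retained if species $j$ does not stand out from the others once an effect of size $b$ has been removed.

For selection, let $\tilde x_j$ be the point of the convex hull of $\{x_l:l\ne j\}$ nearest to $x_j$ in $\|\cdot\|$. Given a threshold $\gamma>0$, put

$$R_j=\frac1n\sum_{y\in Y}\{x_j(y)-\tilde x_j(y)\},\qquad \hat S=\{j:|R_j|>\gamma\}.\tag{3.6}$$

The rank comparison in (3.5) and the convex combination in (3.6) are adapted from the placebo tests and synthetic controls of Abadie, Diamond and Hainmueller (2010).

## 4. Asymptotic Properties

The first two theorems hold for all $n$ and $p$, so they apply however these two quantities grow.

**Theorem 1.** *For every $M\ge1$ and $\alpha\in(0,1)$ there is a constant $C=C(M,\alpha)$ such that the following hold for each $j$.*

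*(a) Under (A.1)–(A.3), $P(|\hat\beta_j-\beta_j|>C\varepsilon)\le\alpha$.*

*(b) If (A.1) holds, $|\beta_j|\le M$, and at most $k$ other coefficients are nonzero, then $P(\beta_j\in\mathcal C_j)\ge1-\alpha$.*

*(c) Under (A.1)–(A.3), if $k\le p/2$, then with probability at least $1-\alpha$ every $b\in\mathcal C_j$ satisfies $|b-\beta_j|\le C\varepsilon$.*

Part (a) gives the parametric rate $n^{-1/2}$ once $p$ is at least of order $n$. There is no upper limit on $p$, and all coefficients may be nonzero. Part (b) needs no variance estimate and no condition on spatial dependence. Part (c) shows that this coverage costs nothing in the rate.

Call a model a *pool model* if it satisfies (A.1)–(A.3) with $M=150$, the $X_j$ are independent and identically distributed Cox processes given a habitat that determines $U$, and $x_j$ indicates the presence of $X_j$ in each cell. Let $S=\{j:\beta_j\ne0\}$.

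**Theorem 2.**

*(a) Let $1\le q\le p$ and $|b|\le1$. For every estimator $\check\beta$ based on $Y,X_1,\dots,X_q$, there is a pool model with $\beta_1\in[b,b+1/2]$ and $\beta_2=\dots=\beta_p=0$ in which*

$$P\Big\{|\check\beta-\beta_1|\ge\frac1{12}\Big(\frac1n+\frac1q\Big)^{1/2}\Big\}\ge\frac16 .$$

*(b) For every selection rule $\check S$ based on $Y,X_1,\dots,X_p$, there is a pool model with at most one nonzero coefficient, equal to $1/4$, in which $P(\check S\ne S)\ge1/4$.*

With $q=p$, part (a) shows that the rate of Theorem 1 is minimax for $M\ge150$, even among estimators that see the full point patterns. With $q=1$ and $b=1/2$, it concerns an oracle that is told the true model and uses only the true covariate. The worst-case error of that oracle does not tend to zero, whereas that of $\hat\beta_1$ does as $n,p\to\infty$.

Part (b) separates inference about a given species from a search among all species. The obstacle is a habitat factor that $Y$ shares with exactly one other species. The following conditions remove it. Here $p$, $\beta$ and the model may depend on $n$.

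- **(B.1)** There is a $\sigma$-field $\mathcal G$, with $U$ measurable, given which $x_1,\dots,x_p$ are independent. The cells can be split into at most $M$ classes so that, for each $j$, the restrictions of $x_j$ to the cells of one class are independent given $\mathcal G$. Also, $\langle\mathrm{Var}(x_j\mid\mathcal G),1\rangle\ge1/M$ for all $j$.
- **(B.2)** Let $m_j=E(x_j\mid\mathcal G)$. With probability tending to one, every $j$ has at least $q_n$ indices $l\ne j$ with $\|m_l-m_j\|\le\rho_n$.

**Theorem 3.** *Assume (A.2), (B.1) and (B.2) with $M$ fixed, and let*

$$a_n=\rho_n+q_n^{-1/2}+\{\log(2p)/n\}^{1/4}.$$

*If the threshold in (3.6) satisfies $\gamma_n\to0$, $a_n/\gamma_n\to0$ and $\min_{j\in S}|\beta_j|/\gamma_n\to\infty$, then $P(\hat S=S)\to1$. The minimum over an empty set is taken to be infinite.*

The independence within classes in (B.1) holds for presence indicators of Neyman–Scott species with bounded cluster radius on a square grid. The niches $m_j$ can be arbitrary functions of location.

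For (B.2), suppose that the species have independent traits from a fixed law on a compact metric space, and that $\|m_j-m_l\|$ is at most the distance between their traits. Partition the space into finitely many sets of diameter at most $\rho$. As $p\to\infty$, each set of positive probability receives arbitrarily many species. Hence (B.2) holds with some $\rho_n\to0$ and $q_n\to\infty$. Effects bounded away from zero can then be selected exactly if $\log p=o(n)$.

When the conditions of Theorems 1(a) and 3 both hold, the estimates $\hat\beta_jI(j\in\hat S)$ vanish outside $S$ with probability tending to one, and each retains the rate $\varepsilon$.

## 5. Beyond the Log-Linear Model

For presence covariates, the effect of removing a species can be estimated without (2.1). Let $x_j\in\{0,1\}$ and let $F$ be an unobserved positive random function on $D\times\{0,1\}^p$. Given $(F,x)$, let $Y$ be Poisson with intensity $\Lambda(s)=F(s,x(s))$. Effects may now vary in space and interact with each other and with the habitat.

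Let $V_j(s)$ be $F(s,x(s))$ with the $j$th coordinate of $x(s)$ set to zero. Then $A_j=\langle V_j,1\rangle$ is the mean density of the focal species with species $j$ removed and the other maps held fixed. Choose weights $w=(w_1,\dots,w_p)$ on $D$ to minimize

$$N(w_1-1,\dots,w_p-1)^2+\frac1p\sum_l\|w_l\|^2\quad\text{subject to}\quad0\le w_l\le M(1-x_l),\tag{5.1}$$

and put $\hat A_j=n^{-1}\sum_{y\in Y}w_j(y)$. These weights are close to the matrix completion weights of Wang et al. (2021).

**Theorem 4.** *Assume (A.1) with $F$ in place of $U$, and $E\|\Lambda\|^2\le M$. Suppose that changing the $l$th coordinate changes $\log F$ by at most a constant $\beta_l\ge0$, where $\sum_l\beta_l^2\le M^2$. Suppose also that, for some filtration as in Section 2.2, $P\{x_l(s)=0\mid\mathcal F_{il}^-\}\ge1/M$ for all $i$, $l$ and $s\in Q_i$. Then, for every $\alpha\in(0,1)$ and every $j$,*

$$P\{|\hat A_j-A_j|>C(M,\alpha)\,\varepsilon\}\le\alpha .$$

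## 6. Conclusions and Discussion

Under (A.1)–(A.3), one census determines the direct effect of a species to within order $(1/n+1/p)^{1/2}$, with no model for the habitat, and no method does uniformly better. Covariates with zero coefficients carry the information that makes this possible. This gives one precise sense in which irrelevant covariates compensate for unmodeled structure. It does not prove the conjecture of Thurman et al. (2015) about their particular algorithm.

The probabilities in Theorem 1 average over the draw of the species, including species $j$. They are not conditional on its niche. Exact exchangeability can be relaxed. If the law of $(U,x)$ has density at most $\Gamma$ with respect to a law satisfying the assumptions, each error probability in Theorem 1 is multiplied by at most $\Gamma$. The species of interest can thus be drawn preferentially from those whose niches resemble that of $Y$, without changing the rate.

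The model is directed, and feedback from $Y$ to the covariate species would in general violate (A.1). The constants have not been optimized, and we have not studied the procedures numerically. We do not claim that the signal size in Theorem 3 is the smallest possible.

## Supplementary Materials

Throughout, $C$ denotes a constant that depends only on $M$, unless stated otherwise, and may change between lines. A family $g_1,\dots,g_p$ computed from $x$ is called *equivariant* if permuting the $x_l$ permutes the $g_l$ in the same way.

### S1. Preliminary lemmas

The feasible set of (3.4) is convex and weakly compact in $L^2$. The objective is weakly upper semicontinuous, and strictly concave where finite. It is finite at the feasible point $r_j=0$, $c_j=p^{-1/2}$. Hence the maximizer exists and is unique, and uniqueness makes $r$, $c$ and $h$ equivariant.

The map $x_j\mapsto I(x_j>t)$ is continuous in $L^2$, and $N$ is weakly lower semicontinuous. So the objective, set to $-\infty$ off the feasible set, is jointly upper semicontinuous in $x$ (in norm) and $(r,c)$ (weakly). Its unique maximizer over a compact metrizable set is therefore a Borel function of $x$. The choice of measurable representatives is immaterial because $Y$ has an intensity function.

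**Lemma 1.** *Suppose that the restriction of $g_j$ to $Q_i\times[0,1]$ is $\mathcal F_{ij}$-measurable. Suppose also that, given $\mathcal F_{ij}^-$, each value $g_j(s,t)$ with $s\in Q_i$ has mean zero and lies in an interval of length one. Then $P\{N(g)>\tau\}\le e^{-n-p}$.*

*Proof.* Fix a unit vector $a$ and put $Z=\sum_ja_jg_j$. Let $s\in Q_i$. Applying Hoeffding's lemma successively for $j=p,\dots,1$ gives

$$E\{e^{\lambda Z(s,t)}\mid\mathcal F_{i1}^-\}\le e^{\lambda^2/8}\quad\text{for all real }\lambda .$$

Take $\lambda=\sqrt2\,G$, with $G$ an independent standard normal variable, and integrate over $G$. This yields

$$E\{e^{Z(s,t)^2}\mid\mathcal F_{i1}^-\}\le Ee^{G^2/4}=\sqrt2 .$$

Since $Q_i\times[0,1]$ has unit volume, Jensen's inequality gives the same bound for $\exp(\int_{Q_i}\int_0^1Z^2)$. Iterating over the cells, $E\exp(n\|Z\|^2)\le2^{n/2}$.

The unit sphere has a $1/2$-net of at most $5^p$ points, and $N(g)$ is at most twice the maximum of $\|Z\|$ over this net. As $n\tau^2/4=3(n+p)$,

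$$P\{N(g)>\tau\}\le5^p\,2^{n/2}e^{-3(n+p)}\le e^{-n-p}.\qquad\square$$

**Lemma 2.** *Assume (A.1) and (A.3), and let $\kappa_j=\langle c_j,1\rangle$ at the solution of (3.4). For $L>0$,*

$$P(\kappa_j<e^{-L})\le2e^{-n-p}+(M+2)/L .$$

*Proof.* For $s\in Q_i$, define

$$r_l^0(s)=x_l(s)-E\{x_l(s)\mid\mathcal F_{il}^-\},\qquad c_l^0(s,t)=\mathrm{Cov}\big[x_l(s),I\{x_l(s)>t\}\mid\mathcal F_{il}^-\big].$$

Two nondecreasing functions of one variable have nonnegative covariance, so $0\le c_l^0\le1$. Integrating over $t$ gives $\langle c_l^0,1\rangle=\langle v_l,1\rangle$.

Given $\mathcal F_{il}^-$, the variable $r_l^0(s)$ lies in an interval of length one that contains zero. Hence $r_l^0(s)I\{x_l(s)>t\}$ lies in the same interval, and its conditional mean is $c_l^0(s,t)$. Lemma 1 therefore applies to $r^0$ and to the corresponding $h^0$. Outside an event of probability at most $2e^{-n-p}$, the pair $(r^0,c^0)$ is feasible, and comparing objectives gives

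$$\frac1p\sum_l\log\frac1{\kappa_l}\le\frac1p\sum_l\log\frac1{\langle v_l,1\rangle}+2 .$$

All the logarithms are nonnegative. So the fraction of indices $l$ with $\kappa_l<e^{-L}$ has mean at most $2e^{-n-p}+(M+2)/L$. By (A.1) and equivariance, this mean equals $P(\kappa_j<e^{-L})$. $\square$

The proof does not require $r$ to approximate $r^0$. This is why the habitat need not be recovered.

**Lemma 3.** *Assume (A.1) and (A.2). Let $g$ be equivariant, with $|g_l|\le2$ and $N(g)\le\tau$. For every fixed measurable function $\phi$ of $t$ with $|\phi|\le1$,*

$$E\langle V_j\phi,g_j\rangle^2\le C\varepsilon^2 .$$

*Proof.* Write $V=V_j=U\exp(\sum_{l\ne j}\beta_lx_l)$, so that $V\le e^M\Lambda$. Let $V^{(l)}$ be the result of interchanging $x_j$ and $x_l$ in this expression. Then $V^{(j)}=V$, and $V^{(l)}=Ve^{\beta_l(x_j-x_l)}$ for $l\ne j$. In both cases,

$$|V^{(l)}-V|\le e^M|\beta_l|\,V.\tag{S.1}$$

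By (A.1) and equivariance, $\langle V\phi,g_j\rangle$ has the same law as $\langle V^{(l)}\phi,g_l\rangle$. Thus, for every $l$,

$$E\langle V\phi,g_j\rangle^2\le2E\langle V\phi,g_l\rangle^2+8e^{2M}\beta_l^2\,E\|V\|^2 .$$

Average over $l$ and apply (3.3). The result is at most $(2\tau^2+8M^2e^{2M})E\|V\|^2/p\le C\varepsilon^2$. $\square$

We also use the following bound. Let $0\le f\le1$ and $\langle f,1\rangle\ge\kappa>0$. Jensen's inequality for the probability measure proportional to $f$, together with $V_j\ge e^{-M}\Lambda$, gives

$$\langle V_j,f\rangle\ge e^{-M}\kappa\exp\{-\langle\log^-\Lambda,1\rangle/\kappa\}.\tag{S.2}$$

### S2. Proof of Theorem 1

In parts (a) and (c) we may assume $2e^{-n-p}\le\alpha/4$. Otherwise $\varepsilon$ is bounded below in terms of $\alpha$, and the claims follow because all errors are at most $2M$.

Lemma 2, (S.2) and Markov's inequality now give a constant $\sigma=\sigma(M,\alpha)>0$ such that the event

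$$\mathcal E=\{e^{-2M}\langle V_j,c_j\rangle\ge\sigma\}$$

has probability at least $1-\alpha/2$. Define

$$B=|\langle V_j,r_j\rangle|+\sum_{m=0}^\infty\frac{(2M)^{m+1}}{m!}\,|\langle V_jt^m,h_j\rangle| .$$

Lemma 3, applied to $r$ and to $h$, gives $EB\le C\varepsilon$. By (3.2),

$$\bar u_j(b)=\langle V_j,r_j\rangle+\Delta\langle V_je^{\Delta t},h_j\rangle+\Delta\langle V_je^{\Delta t},c_j\rangle .$$

Here $|\Delta|\le2M$, so expanding $e^{\Delta t}$ bounds the first two terms together by $B$. Since $c_j\ge0$, on $\mathcal E$ we have

$$|\bar u_j(\beta_j)|\le B,\qquad \sigma|b-\beta_j|\le|\bar u_j(b)|+B\quad\text{for all }b\in[-M,M].\tag{S.3}$$

**(a)** Let $W=\sup_{|b|\le M}|u_j(b)-\bar u_j(b)|$. Expand $e^{-bx_j}$ in powers of $b$. The coefficient of $(-b)^m/m!$ in $u_j-\bar u_j$ is $n^{-1}$ times a centered Poisson sum of $r_jx_j^m$. Its second moment is at most $E\langle\Lambda,1\rangle/n\le M/n$. Hence $EW\le e^M(M/n)^{1/2}$.

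By the definition of $\hat\beta_j$,

$$|\bar u_j(\hat\beta_j)|\le|u_j(\beta_j)|+W\le B+2W .$$

So (S.3) gives $\sigma|\hat\beta_j-\beta_j|\le2B+2W$ on $\mathcal E$. Markov's inequality completes the proof.

**(b)** Let $J=\{j\}\cup\{l:\beta_l=0\}$, so that $|J|\ge p-k$. Given $(U,x)$, the pattern $Y(\beta_j)$ is Poisson with intensity $e^{-M}V_j$, which involves no $x_l$ with $l\in J$. By (A.1), the law of $(x,Y(\beta_j))$ is invariant under permutations of these $x_l$. By equivariance, the scores $T_l=T_l(\beta_j)$, $l\in J$, are exchangeable.

Call $l\in J$ extreme if at most $\alpha(p-k)$ indices $l'\in J$ have $|T_{l'}|\ge|T_l|$. Considering an extreme index with the smallest $|T_l|$ shows that at most $\alpha(p-k)$ indices are extreme. If $\beta_j\notin\mathcal C_j$, then $j$ is extreme. This has probability at most $\alpha(p-k)/|J|\le\alpha$.

**(c)** The conditional mean of $T_l(b)$ is $\bar T_l(b)=\langle\Lambda e^{-M-bx_j},r_l\rangle$. In particular, $\bar T_j=e^{-M}\bar u_j$. By (3.3), $\sum_l\bar T_l(b)^2\le\tau^2\|\Lambda\|^2$ for all $b\in[-M,M]$.

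Put $W_l=\sup_{|b|\le M}|T_l(b)-\bar T_l(b)|$. The sets $Y(b)$ increase with $-b$. Given $(U,x)$, the process $T_l-\bar T_l$, indexed by $-b$, is therefore centered and right-continuous with independent increments. Doob's inequality gives $EW_l^2\le4M/n$.

If $b\in\mathcal C_j$, more than $\alpha p/2$ of the scores are at least $|T_j(b)|$ in absolute value. Hence

$$T_j(b)^2\le\frac2{\alpha p}\sum_lT_l(b)^2\le\frac4{\alpha p}\Big(\tau^2\|\Lambda\|^2+\sum_lW_l^2\Big)=:Z^2,$$

where $Z\ge0$ and $EZ^2\le C\varepsilon^2/\alpha$. On $\mathcal E$, (S.3) gives $\sigma|b-\beta_j|\le e^M(Z+W_j)+B$ for all $b\in\mathcal C_j$. Markov's inequality completes the proof. $\square$

### S3. Proof of Theorem 2

Let $\zeta$ be Bernoulli with mean $1/2$, and let $L$ be independent of $\zeta$ with density $e^{-|z|}/2$. Put

$$\pi(w)=P(\zeta=1\mid\zeta+L=w)=\frac{e^{-|w-1|}}{e^{-|w-1|}+e^{-|w|}}\in\Big[\frac1{1+e},\frac e{1+e}\Big].$$

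A *random map* is a vector $w=(w_1,\dots,w_n)$ of independent copies of $\zeta+L$. A *species with map $w$* is a Cox process whose driving intensity, independently over cells, equals $2$ on $Q_i$ with probability $\pi(w_i)/(1-e^{-2})<1$ and is zero otherwise. Given $w$, its presence indicators $z_i$ are independent with means $\pi(w_i)$. We use three consequences.

1. For a random map, the pairs $(z_i,w_i-z_i)$ are independent copies of $(\zeta,L)$.
2. Given $z$, the point pattern is independent of $w$. In each occupied cell it is a Poisson process of rate $2$ conditioned to be nonempty.
3. Suppose that the species are independent given their maps, and put the maps in $\mathcal F_0$. Then $v_j\ge e/(1+e)^2$, so (A.3) holds.

**(a)** Let $\delta=1/(4\sqrt q)$. The habitat consists of independent random maps $w^1,\dots,w^{4q}$ and independent fair signs $\xi_1,\dots,\xi_{4q}$. Set

$$U=\exp\Big(\delta\sum_{a=1}^{4q}\xi_aw_i^a\Big)\quad\text{on }Q_i .$$

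Each species $j$ independently draws an index $a_j$ uniformly from $\{1,\dots,4q\}$ and has map $w^{a_j}$. Then (A.1) holds.

For $|\lambda|\le1/2$,

$$Ee^{\lambda\xi_aw_i^a}\le\frac{\cosh\lambda}{1-\lambda^2}\le e^{2\lambda^2}.$$

Taking $\lambda=2\delta$ gives $EU(s)^2\le e^2$. If $|\beta_1|\le3/2$ and the other coefficients vanish, then $E\|\Lambda\|^2\le e^5<150$ and $E|\log\Lambda(s)|\le3$. So these are pool models. Let $P_{\beta_1}$ denote the law of $(Y,X_1,\dots,X_q)$.

Let $H$ be the event that $a_1$ differs from $a_2,\dots,a_q$. Then $P(H)\ge3/4$. Let $z$ be the presence vector of species 1, and put

$$L_i=w_i^{a_1}-z_i,\qquad K_i=\delta\sum_{a\ne a_1}\xi_aw_i^a .$$

On $Q_i$,

$$\log\Lambda=\begin{cases}(b+\delta)z_i+\delta L_i+K_i,&\text{if }\beta_1=b\text{ and }\xi_{a_1}=1,\\ (b+\delta)z_i-\delta L_i+K_i,&\text{if }\beta_1=b+2\delta\text{ and }\xi_{a_1}=-1.\end{cases}$$

Condition on $H$ and on $\xi_{a_1}$. By facts 1 and 2, the vector $(L_i)$ is symmetric and independent of $(X_1,\dots,X_q,K)$, and their joint law does not depend on $\xi_{a_1}$. The data therefore have the same conditional law $P^*$ in the two displayed cases. It follows that

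$$P_b\ge\tfrac38P^*,\qquad P_{b+2\delta}\ge\tfrac38P^*.$$

Under $P^*$, any estimator is at distance at least $\delta$ from one of the values $b$, $b+2\delta$ with probability at least $1/2$. Under the corresponding model, its error is at least $\delta$ with probability at least $3/16$.

Next keep the same habitat, and compare $\beta_1=b$ with $\beta_1=b+2\delta'$, where $\delta'=1/(8\sqrt n)$. Revealing $U$ can only increase the Kullback–Leibler divergence. Since $E\Lambda(s)\le e^2$ when $\beta_1=b$,

$$\mathrm{KL}(P_b,P_{b+2\delta'})\le ne^2(e^{2\delta'}-1-2\delta')\le4ne^2\delta'^2<\tfrac12 .$$

By Pinsker's inequality the total variation distance is at most $1/2$. So under one of these two models the error is at least $\delta'$ with probability at least $1/4$. Finally, $\max(\delta,\delta')\ge(1/n+1/q)^{1/2}/12$.

**(b)** Call a species neutral if its map is constantly $1/2$, so that its presence indicators are independent and fair.

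In model 0, let $\beta=0$ and $U=e^{w_i/4}$ on $Q_i$, for one random map $w$. Independently, each species has map $w$ with probability $1/p$ and is otherwise neutral.

In model $j\in\{1,\dots,p\}$, all species are neutral and $\beta_j=1/4$ is the only nonzero coefficient. Here $U=e^{L_i/4}$ on $Q_i$, where the $L_i$ are independent copies of $L$, independent of the species. All $p+1$ models are pool models. Write $P^{(j)}$ for the law of the data in model $j$.

In model 0, species $j$ is the only one with map $w$ with probability $p^{-1}(1-1/p)^{p-1}\ge1/(ep)$. By facts 1 and 2, the data then have law $P^{(j)}$. Hence $P^{(0)}\ge(ep)^{-1}\sum_{j\ge1}P^{(j)}$. If $\check S$ has error probability at most $a$ in every model, then

$$a\ge P^{(0)}(\check S\ne\emptyset)\ge(1-a)/e .$$

Thus $a\ge1/(1+e)>1/4$. $\square$

### S4. Proof of Theorem 3

Put $\eta_j=x_j-m_j$ and $\theta=\{\log(2p)/n\}^{1/2}$. The hypotheses imply $a_n\to0$, so $\theta\to0$ and $p\to\infty$.

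Let $f$ be determined by $\mathcal G$ and $\{x_l:l\ne j\}$. Let $g(s)$ be a $\mathcal G$-measurable function of $x_j(s)$ that is conditionally centered and bounded by $2e^M$. Given $\mathcal G$ and the other covariates, the integrals $\int_{Q_i}fg$ over the cells of one class are independent and centered. They are bounded by $2e^M(\int_{Q_i}f^2)^{1/2}$. Hoeffding's inequality in each class gives

$$P\{|\langle f,g\rangle|>C\|f\|\theta\}\le2M(2p)^{-3}.$$

Apply this with $g=\eta_j$ and $f=x_l$ or $\eta_l$. Apply it also with $f=V_j$ and $g$ the centered version of $e^{\beta_jx_j}\eta_j$. By a union bound, with probability tending to one, for all $j\ne l$,

$$|\langle\eta_j,x_l\rangle|+|\langle\eta_j,\eta_l\rangle|\le C\theta,\qquad|\langle\Lambda,\eta_j\rangle-\mu_j|\le C\|\Lambda\|\theta,\tag{S.4}$$

where $\mu_j=\langle V_j,\mathrm{Cov}(e^{\beta_jx_j},x_j\mid\mathcal G)\rangle$. Work on this event and the event in (B.2).

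Let $\bar x$ be the average of $q_n$ covariates $x_l$, $l\ne j$, with $\|m_l-m_j\|\le\rho_n$. By (S.4),

$$\|\bar x-m_j\|\le\rho_n+(q_n^{-1}+C\theta)^{1/2}.$$

Expanding $\|x_j-\tilde x_j\|^2\le\|x_j-\bar x\|^2$ and using (S.4) again gives

$$\|m_j-\tilde x_j\|^2\le\|m_j-\bar x\|^2+2\langle\eta_j,\tilde x_j-\bar x\rangle\le Ca_n^2 .$$

The conditional mean $\bar R_j=\langle\Lambda,x_j-\tilde x_j\rangle$ of $R_j$ therefore satisfies $|\bar R_j-\mu_j|\le C\|\Lambda\|a_n$ for all $j$.

Since $|x_j-\tilde x_j|\le1$, the Laplace functional of the Poisson process gives, for $\theta\le1$,

$$E[\exp\{\pm n\theta(R_j-\bar R_j)\}\mid U,x]\le\exp(n\theta^2\langle\Lambda,1\rangle).$$

Hence $|R_j-\bar R_j|>\theta(\langle\Lambda,1\rangle+2)$ has probability at most $2(2p)^{-2}$. A union bound and (A.2) yield

$$\max_j|R_j-\mu_j|=O_P(a_n).\tag{S.5}$$

If $\beta_j=0$, then $\mu_j=0$. Otherwise, for independent copies $z,z'$ of a variable in $[0,1]$,

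$$\beta_j^{-1}\mathrm{Cov}(e^{\beta_jz},z)=\frac1{2\beta_j}E\{(e^{\beta_jz}-e^{\beta_jz'})(z-z')\}\ge e^{-M}\mathrm{Var}(z).$$

Combining this with (B.1) and (S.2) gives

$$|\mu_j|\ge|\beta_j|\,e^{-2M}M^{-1}\exp\{-M\langle\log^-\Lambda,1\rangle\}.$$

The factor multiplying $|\beta_j|$ does not depend on $j$, and by (A.2) it is bounded away from zero in probability. The conclusion follows from (S.5) and the conditions on $\gamma_n$. $\square$

### S5. Proof of Theorem 4

As in Section S1, the solution of (5.1) is unique, measurable and equivariant. Both $\hat A_j$ and $A_j$ are nonnegative with means at most $C$. If $e^{-n-p}>\alpha/2$, then $\varepsilon$ is bounded below in terms of $\alpha$, and Markov's inequality gives the result. Assume therefore that $e^{-n-p}\le\alpha/2$.

For $s\in Q_i$, put

$$w_l^0(s)=\frac{1-x_l(s)}{P\{x_l(s)=0\mid\mathcal F_{il}^-\}}.$$

These weights are feasible, and Lemma 1 applies to $(w_l^0-1)/M$. With probability at least $1-\alpha/2$, the minimum in (5.1) is thus at most $M^2\tau^2+M^2$. So the event

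$$\mathcal H=\{N(w_1-1,\dots,w_p-1)\le2M\tau\}$$

has probability at least $1-\alpha/2$. It is a symmetric function of $x$.

The family $g_l=I(\mathcal H)(w_l-1)/(2M)$ is equivariant, with $|g_l|\le1$ and $N(g)\le\tau$. Interchanging $x_j$ and $x_l$ changes at most the $l$th argument of $F$ in the definition of $V_j$. So (S.1) holds, as does $V_j\le e^M\Lambda$. The proof of Lemma 3 then gives

$$E\{I(\mathcal H)\langle V_j,w_j-1\rangle^2\}\le C\varepsilon^2 .$$

Since $w_j$ vanishes where $x_j=1$,

$$E(\hat A_j\mid F,x)=\langle\Lambda,w_j\rangle=\langle V_j,w_j\rangle=A_j+\langle V_j,w_j-1\rangle .$$

The conditional variance of $\hat A_j$ is at most $M^2\langle\Lambda,1\rangle/n$. Hence $E\{I(\mathcal H)(\hat A_j-A_j)^2\}\le C\varepsilon^2$, and Markov's inequality completes the proof. $\square$
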